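# Short Proofs for Complementary Labels Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Complementary Labels Learning with Augmented Classes (CLLAC), a training label names a class that the instance is not in, and new classes appear at test time. Li et al. state two guarantees for this problem, an estimation error bound and a consistency theorem. Their proofs rely on a chain of general results. In this paper we give a short direct argument for each, using no outside theorem beyond McDiarmid's inequality. The estimation error bound is obtained at the stated confidence, with both Rademacher coefficients halved. Consistency follows, with an explicit modulus, from moving one score by a fixed amount. The consistency theorem is false as printed for losses with $\phi'(0)=0$, and we prove it for every other loss it admits. We also restore a term missing from the published risk estimator.

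**Keywords:** Complementary Labels, Augmented Classes, Estimation Error, Consistency

## 1. Introduction

Ruling out one class is often much cheaper than finding the correct one. Complementary labels learning trains classifiers from annotations of this kind. Ishida et al. [2] gave an unbiased risk estimator for symmetric losses, and [3] removed the restriction on the loss. Separately, Y.-J. Zhang et al. [4] used unlabeled data to estimate the one-versus-rest (OVR) risk when new classes occur at test time. Li et al. [1] combined the two settings and stated a consistency theorem (their Theorem 3) and an estimation error bound (their Theorem 5).

The error bound in [1] is derived from two-sided uniform deviation bounds, through symmetrization and the contraction lemma. Related Rademacher bounds appear in [4, 5, 6]. For consistency, [1, 4, 6] rely on the theory of T. Zhang [7]. That theory first shows that minimizers of the conditional risk preserve the order of the class probabilities, and then applies a general transfer theorem. The order criterion also appears in [8]. Calibration functions for OVR losses are computed, under further conditions, in [9, 10].

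In this paper we reduce each guarantee to one elementary inequality. Our Theorems 3 and 5 are numbered as in [1].

| Result | Proof in [1] | Proof here |
|---|---|---|
| Theorem 5 | Two-sided deviation bounds, McDiarmid's inequality, symmetrization, contraction lemma | One-sided McDiarmid inequality and the three-line inequality (9) |
| Theorem 3 | Two theorems quoted from [7] | Raise one score or lower another (Lemma 2), then integrate |

Several ingredients are classical. The one-sided comparison with a fixed hypothesis is standard, and the exchange of two hypotheses in (9) comes from the usual proof of the contraction lemma; see [11, Chapter 26] for both. Inequality (9) arranges this exchange so that no separate symmetrization is needed. The first-order condition used in Lemma 2 is also the starting point of the OVR analysis in [7], and $\phi'(0)<0$ is the binary calibration criterion of [12]. What we add there is a fixed step, read off from finitely many minimizers, which makes a transfer theorem unnecessary.

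Three points in [1] need correction or clarification: a term is dropped in its Proposition 2, its Theorem 3 admits some inconsistent losses, and the Rademacher complexity of a vector-valued class is left undefined. Section 4 shows by example that each point matters.

## 2. Preliminaries

This section recalls the two data models on which CLLAC is built.

### 2.1 Complementary Labels Learning

Let $p_{kc}(x,y)$ be a distribution on $\mathcal X\times\{1,\dots,K\}$, where $K\ge2$. The complementary label $\bar y$ is uniform on the $K-1$ classes other than $y$. The law $\bar p_{kcl}$ of $(x,\bar y)$ therefore has the same $x$-marginal as $p_{kc}$, and

$$p_{kc}(j\mid x)=1-(K-1)\,\bar p_{kcl}(j\mid x),\qquad j=1,\dots,K. \tag{1}$$

### 2.2 Learning with Augmented Classes

All unseen classes share the label $K+1$. The class shift condition of [4] says that the test distribution of instances and true labels is

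$$p_{te}=\theta\,p_{kc}+(1-\theta)\,p_{ac}, \tag{2}$$

where $\theta\in[0,1]$ is known and $y=K+1$ under $p_{ac}$.

## 3. Methodology

We set up the problem, rewrite the risk, and then state the two guarantees. All proofs are in the Appendix.

### 3.1 Problem Formalization

The learner has $n_{kcl}$ i.i.d. pairs from $\bar p_{kcl}$ and $n_u$ i.i.d. instances from $p_{te}(x)$. The two samples need not be independent of each other. A measurable score vector $F=(f_1,\dots,f_{K+1})$ predicts $f(x)\in\arg\max_j f_j(x)$, with any measurable rule for ties. For a binary loss $\phi$, put

$$l(y,F)=\phi(f_y)+\sum_{j\ne y}\phi(-f_j),\qquad R_\phi(F)=\mathbb E_{p_{te}}\,l(y,F(x)),\qquad R_{0\text{-}1}(f)=\mathbb P_{p_{te}}(f(x)\ne y).$$

We write $R_\phi^*$ and $R^*_{0\text{-}1}$ for the infima over all measurable functions.

### 3.2 Unbiased Risk Estimator

**Rewriting the risk.** Let $g(z)=\phi(-z)-\phi(z)$. For $c\in\{0,1\}$ define

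$$J_c(F)=\theta\,\mathbb E_{\bar p_{kcl}}\Big[g(f_{K+1})+(K-1)g(f_{\bar y})-c\sum_{j=1}^K g(f_j)\Big]+\mathbb E_{p_{te}(x)}\,l(K+1,F). \tag{3}$$

Let $\widehat J_c$ be obtained by replacing the two expectations with sample means.

**Lemma 1.** *If all $\phi(\pm f_j)$ are integrable, then $J_1(F)=R_\phi(F)$. In particular, $\widehat J_1$ is unbiased for $R_\phi$.*

The symbol $R_{CLLAC}$ in [1] stands for both objectives. In Lemma 1 and Theorem 3 of [1] it is $R_\phi=J_1$. In Proposition 2, the empirical estimator and the proof of Theorem 5 of [1], it is $J_0$. Our error bound covers both.

### 3.3 Theoretical Analysis

**Infinite-sample consistency.** Suppose that $\phi$ is convex, differentiable and bounded below, and that $\kappa=-\phi'(0)>0$. The conditional risk of a score $z$ for a class of probability $p$ is

$$Q_p(z)=p\,\phi(z)+(1-p)\,\phi(-z).$$

For $0<r<1$, fix a minimizer $z_r$ of $Q_r$. One exists because $\phi$ is bounded below and $\phi(-z)\ge\phi(0)+\kappa z$, so that $Q_r(z)\to\infty$ as $|z|\to\infty$. For an integer $N\ge3$, define the step

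$$t_N=\tfrac12\min_{1\le i\le N-2}\big(z_{(i+1)/N}-z_{i/N}\big).$$

The next lemma says that if two scores are in the wrong order, then one of them can be improved by this step.

**Lemma 2.** *The step $t=t_N$ is positive. For all $0\le q\le p\le1$ and all real $u\le v$,*

$$\max\big\{0,\ Q_p(u)-Q_p(u+t),\ Q_q(v)-Q_q(v-t)\big\}\ \ge\ \kappa t\Big(\frac{p-q}{2}-\frac1N\Big). \tag{4}$$

**Theorem 3.** *Let $\phi$ be convex, differentiable and bounded below.*

*(a) If $\phi'(0)<0$, then for every $F$ and every $N\ge3$,*

$$R_{0\text{-}1}(f)-R^*_{0\text{-}1}\ \le\ \frac2N+\frac{2}{\kappa t_N}\big(R_\phi(F)-R_\phi^*\big). \tag{5}$$

*Hence, given $\epsilon_1>0$, the choices $N\ge\max\{3,4/\epsilon_1\}$ and $\epsilon_2=\kappa t_N\epsilon_1/4$ give*

$$R_\phi(F)\le R_\phi^*+\epsilon_2\ \Longrightarrow\ R_{0\text{-}1}(f)\le R^*_{0\text{-}1}+\epsilon_1 .$$

*(b) If $\phi'(0)=0$, then every classifier is induced by score vectors with risk arbitrarily close to $R_\phi^*$. Consistency then fails unless every classifier is Bayes optimal.*

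The hypothesis in [1] is that $\phi(z)<\phi(-z)$ for $z>0$. It implies $\phi'(0)\le0$, so (a) and (b) settle every loss allowed there. The number $\epsilon_2$ depends neither on the distribution nor on $K$.

**Finite-sample generalization error bound.** Now let $\phi$ be any $L_\phi$-Lipschitz loss with values in $[0,C_\phi]$, and let $\mathcal H$ be a class of score vectors. As usual, the scores are assumed integrable and the suprema below measurable.

Write $\xi$ for an observation, which is either $(x,\bar y)$ or an unlabeled $x$. The scores occurring in (3) have the form $f_s(\xi)$, where $s$ is a fixed index or, for complementary data, the index $\bar y$. These are the scalar classes to which [1] applies the contraction lemma. For each of the two sampling distributions we accordingly set

$$\mathfrak R_n(\mathcal H)=\max_s\ \mathbb E\sup_{F\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i f_s(\xi_i), \tag{6}$$

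where the $\sigma_i$ are independent uniform signs. The usual complexities of a vector-valued class are at least as large:

$$\mathfrak R_n(\mathcal H)\ \le\ \mathbb E\sup_F\frac1n\sum_{i,j}\sigma_{ij}f_j(x_i)\ \le\ \sum_j\mathbb E\sup_F\frac1n\sum_i\sigma_if_j(x_i).$$

The first inequality follows from Jensen's inequality by averaging over the signs not selected by $s$. The second is subadditivity of the supremum. The results below therefore hold with either of these definitions too.

**Lemma 4.** *Let $h_F=\sum_m w_m\,\phi(\pm f_{s_m})$ be a finite sum with fixed weights and signs, and suppose $\sum_m|w_m|\le W$. For i.i.d. observations $\xi_1,\dots,\xi_n$, put $\Delta(F)=\mathbb Eh_F-\frac1n\sum_i h_F(\xi_i)$. Fix $F^\circ\in\mathcal H$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*

$$\sup_{F\in\mathcal H}\big(\Delta(F)-\Delta(F^\circ)\big)\ \le\ 2W\Big(L_\phi\mathfrak R_n(\mathcal H)+C_\phi\sqrt{\frac{\ln(1/\alpha)}{2n}}\Big).$$

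**Theorem 5.** *Let $c\in\{0,1\}$ and $0<\delta<2$, and let $\widehat F$ minimize $\widehat J_c$ over $\mathcal H$. With probability at least $1-\delta/2$,*

$$\begin{aligned}J_c(\widehat F)-\inf_{F\in\mathcal H}J_c(F)\ \le\ {}&4(1+c)\theta K\Big(L_\phi\mathfrak R_{n_{kcl}}(\mathcal H)+C_\phi\sqrt{\frac{\ln(4/\delta)}{2n_{kcl}}}\Big)\\&+2(K+1)\Big(L_\phi\mathfrak R_{n_u}(\mathcal H)+C_\phi\sqrt{\frac{\ln(4/\delta)}{2n_u}}\Big).\end{aligned} \tag{7}$$

The bound in [1] has coefficients $8K$ and $4(K+1)$ on the Rademacher terms, and $4K$ and $2(K+1)$ on the square-root terms. Since $\theta\le1$, **the case $c=0$ implies Theorem 5 of [1] as stated.** This includes the confidence $1-\delta/2$, whereas the argument in [1] combines two events of probability $1-\delta/2$ and gives only $1-\delta$.

The case $c=1$ extends the result to the corrected estimator. It satisfies the bound of [1] with the square-root coefficient $4K$ replaced by $8\theta K$. In both cases the rate is $O(n_{kcl}^{-1/2}+n_u^{-1/2})$ when $\mathfrak R_n(\mathcal H)=O(n^{-1/2})$.

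## 4. Examples

We consider three questions: (Q1) whether the missing term changes the classifier; (Q2) what Theorem 3 says for particular losses; (Q3) whether fixed indices would suffice in (6). The proofs do not depend on this section.

### 4.1 The Missing Term

Take a single instance and $K=2$, with class probabilities $(3/4,0,1/4)$. Then $\theta=3/4$ and $\bar y=2$. For $\phi(z)=(1-z)^2/4$ we have $g(z)=z$, and

$$J_0(F)=\tfrac34(f_2+f_3)+\tfrac14\big[(1+f_1)^2+(1+f_2)^2+(1-f_3)^2\big].$$

The minimizer is $(-1,-5/2,-1/2)$. It predicts class 3 and has error $3/4$, while the Bayes error is $1/4$. Consistency must therefore be stated for $J_1$.

### 4.2 Particular Losses

The loss $\phi(z)=\min\{z,0\}^2$ satisfies every hypothesis of Theorem 3 of [1]. It has $\phi'(0)=0$, so by part (b) it is a counterexample to that statement.

For the square loss above, the logistic loss and the exponential loss, $z_r$ equals $2r-1$, $\ln\frac r{1-r}$ and $\frac12\ln\frac r{1-r}$ respectively. In each case $\kappa t_N\ge1/(2N)$. Optimizing $N$ in (5) recovers the familiar square-root relation between the two excess risks. Loss-specific arguments, such as the one for the square loss in [4], give better constants.

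### 4.3 The Complexity Term

If the index $\bar y$ is omitted from (6), the bound of [1] becomes false. To see this, let $\theta=1$ and $n_{kcl}=n_u=K\ge3$. Let $x\in\{-1,1\}$ have mean $1/2$, and let $y$ be uniform and independent of $x$. Take $\phi(z)=(1-z)/2$ clipped to $[0,1]$. Let $\mathcal H$ consist of all vectors with $f_j(x)=a_jx$ and $a_j=\pm1$. Each fixed coordinate has complexity at most $K^{-1/2}$, so the bound would be $O(\sqrt K)$ for fixed $\delta$.

Both $J_0$ and $\widehat J_0$ are affine in $(a_j)$. For $j\le K$, the coefficient of $a_j$ in $J_0$ is $\frac12\big(\frac12+\frac{K-1}K\big)>\frac12$. Call $j$ *bad* if exactly one observation has $\bar y=j$ and that observation has $x=-1$. For a bad $j$, the coefficient in $\widehat J_0$ is at most $\frac12-\frac{K-1}K<0$. Thus $\widehat F$ takes the wrong sign there, at a cost greater than 1.

Each $j$ is bad with probability $\frac14(1-1/K)^{K-1}>1/11$. There are at most $K$ bad indices, so with probability at least $1/22$ there are at least $K/22$ of them. For $\delta=1/20$ and large $K$, this contradicts the bound.

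## 5. Conclusion

Both guarantees for CLLAC have short proofs. The estimation error bound follows from replacing one observation at a time, and holds with smaller constants than those stated in [1]. Consistency follows from changing one score at each instance. Among the losses considered in [1], it holds exactly for those with $\phi'(0)<0$.

## Appendix A. Proof of Lemma 1

Since $l(y,F)=\sum_{j=1}^{K+1}\phi(-f_j)-g(f_y)$, we have

$$l(y,F)-l(K+1,F)=g(f_{K+1})-g(f_y).$$

This vanishes when $y=K+1$, so (2) gives

$$R_\phi(F)=\mathbb E_{p_{te}(x)}\,l(K+1,F)+\theta\,\mathbb E_{p_{kc}}\big[g(f_{K+1})-g(f_y)\big].$$

By (1), $\mathbb E_{p_{kc}}\,g(f_y)=\mathbb E_{\bar p_{kcl}}\big[\sum_{j\le K}g(f_j)-(K-1)g(f_{\bar y})\big]$. Substituting this gives $J_1(F)$. $\square$

## Appendix B. Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* At the minimizer $z_r$ we have $r\phi'(z_r)=(1-r)\phi'(-z_r)$, so $\phi'(z_r)$ and $\phi'(-z_r)$ have the same sign. One of them is at most $\phi'(0)=-\kappa$ by convexity, hence so is their sum. Subtracting $Q_r'(z_r)=0$ from $Q_p'(z_r)$ gives

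$$Q_p'(z_r)=(r-p)\lambda_r,\qquad\text{where }\lambda_r=-\phi'(z_r)-\phi'(-z_r)\ge\kappa. \tag{8}$$

For $r<p<1$ this says $Q'_p(z_r)<0=Q_p'(z_p)$. Since $Q_p'$ is nondecreasing, $z_r<z_p$. Thus $t>0$.

Let $d=\frac{p-q}2-\frac1N$. We may assume $d>0$. Choose consecutive multiples $r<s$ of $1/N$ with $r\le\frac{p+q}2\le s$. Then $r-q\ge d$ and $p-s\ge d$, and in particular $0<r<s<1$. Since $u\le v$ and $z_s-z_r\ge2t$, at least one of the following holds.

- $u+t\le z_s$. By (8), $Q_p'\le Q_p'(z_s)\le-\kappa d$ on $[u,u+t]$, so $Q_p(u)-Q_p(u+t)\ge\kappa td$.
- $v-t\ge z_r$. By (8), $Q_q'\ge Q_q'(z_r)\ge\kappa d$ on $[v-t,v]$, so $Q_q(v)-Q_q(v-t)\ge\kappa td$. $\square$

*Proof of Theorem 3.* (a) Put $\eta_j(x)=p_{te}(j\mid x)$, so that the conditional risk of $F$ at $x$ is $\sum_jQ_{\eta_j}(f_j)$. Let $a(x)$ be the first index maximizing $\eta_j(x)$, and let $b(x)=f(x)$. Then $\eta_b\le\eta_a$ and $f_a\le f_b$.

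Write $e_j$ for the unit vectors. Let $G(x)$ be the first of the three vectors

$$F(x),\qquad F(x)+t_Ne_a,\qquad F(x)-t_Ne_b$$

that has the least conditional risk. Then $G$ is measurable. By Lemma 2, passing from $F$ to $G$ lowers the conditional risk by at least $\kappa t_N\big(\frac{\eta_a-\eta_b}2-\frac1N\big)$. Since $\mathbb E[\eta_a-\eta_b]=R_{0\text{-}1}(f)-R^*_{0\text{-}1}$ and $R_\phi(G)\ge R_\phi^*$, integration gives

$$R_\phi(F)\ \ge\ R_\phi^*+\kappa t_N\Big(\frac{R_{0\text{-}1}(f)-R^*_{0\text{-}1}}2-\frac1N\Big).$$

This is (5).

(b) If $\phi'(0)=0$, then $0$ minimizes $\phi$, and $R^*_\phi=(K+1)\phi(0)$. For any classifier $b$ and any $\tau>0$, the scores $\tau e_{b(x)}$ induce $b$. Their risk tends to $R_\phi^*$ as $\tau\downarrow0$. $\square$

## Appendix C. Proof of Lemma 4

We use McDiarmid's inequality [13] in the following form. Let $Z$ be a function of $n$ independent variables that changes by at most $B/n$ when one variable is changed. Then $Z\le\mathbb EZ+B\sqrt{\ln(1/\alpha)/(2n)}$ with probability at least $1-\alpha$.

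Each $h_F$ takes values in an interval of length $WC_\phi$. So the inequality applies to $Z=\sup_F(\Delta(F)-\Delta(F^\circ))$ with $B=2WC_\phi$. As $\mathbb E\Delta(F^\circ)=0$, it remains to prove

$$\mathbb E\sup_F\Delta(F)\le2WL_\phi\mathfrak R_n(\mathcal H).$$

The supremum is subadditive and positively homogeneous. It therefore suffices to treat $W=1$ and a single term $h_F=\psi(u_F)$, where $u_F=f_s(\xi)$ and $\psi(z)=\pm\phi(\pm z)$.

For any function $A:\mathcal H\to\mathbb R$, one observation $\xi$ and an independent uniform sign $\sigma$,

$$\begin{aligned}\mathbb E\sup_F\big[A(F)+\mathbb E\psi(u_F)-\psi(u_F)\big]&\le\mathbb E\sup_F\Big[\frac{A(F)}2+\psi(u_F)\Big]+\mathbb E\sup_G\Big[\frac{A(G)}2-\psi(u_G)\Big]\\&\le\mathbb E\sup_{F,G}\Big[\frac{A(F)+A(G)}2+L_\phi|u_F-u_G|\Big]\\&=\mathbb E\sup_F\big[A(F)+2L_\phi\,\sigma u_F\big].\end{aligned} \tag{9}$$

The first step splits $A$ into two halves and uses $\sup\mathbb E\le\mathbb E\sup$. The second is the Lipschitz condition. In the third, the absolute value can be dropped because $F$ and $G$ may be exchanged. The supremum then separates into the two cases $\sigma=\pm1$.

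Apply (9) to $\xi_1,\dots,\xi_n$ in turn. At step $i$, condition on all variables with other indices, and let $A$ be the sum of the other $n-1$ current summands. Each step replaces one centered summand by a signed score, so

$$\mathbb E\sup_F\sum_{i=1}^n\big[\mathbb E\psi(f_s(\xi))-\psi(f_s(\xi_i))\big]\ \le\ \mathbb E\sup_F\sum_{i=1}^n2L_\phi\,\sigma_if_s(\xi_i)\ \le\ 2nL_\phi\mathfrak R_n(\mathcal H).\qquad\square$$

## Appendix D. Proof of Theorem 5

Fix $F^\circ\in\mathcal H$. Write $J_c-\widehat J_c=\Delta_{kcl}+\Delta_u$, according to the two terms of (3). Since $\widehat J_c(\widehat F)\le\widehat J_c(F^\circ)$,

$$J_c(\widehat F)-J_c(F^\circ)\ \le\ \big[\Delta_{kcl}(\widehat F)-\Delta_{kcl}(F^\circ)\big]+\big[\Delta_u(\widehat F)-\Delta_u(F^\circ)\big].$$

Each $g$ is a difference of two values of $\phi$. Lemma 4 thus bounds the first bracket with $W=2\theta\,(1+(K-1)+cK)=2(1+c)\theta K$, and the second with $W=K+1$. Take $\alpha=\delta/4$ in both. By a union bound, with probability at least $1-\delta/2$, the difference $J_c(\widehat F)-J_c(F^\circ)$ is at most the right side of (7).

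Now choose $F^\circ$ to minimize $J_c$. If no minimizer exists, take a sequence along which $J_c(F^\circ)$ decreases to the infimum. The events just described then decrease to the event (7), which therefore also has probability at least $1-\delta/2$. $\square$
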